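\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\spn}{\operatorname{span}}

\title{\LARGE \bf Local and Global Controllability Results for $N$-Link Horizontal Planar Manipulators with One or More Unactuated Joints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies accessibility, small-time local controllability (STLC) and global controllability for frictionless $N$-link horizontal planar manipulators whose centers of mass lie on the links. For $N\geq3$, with the first joint actuated and exactly one joint unactuated, Chen and Goodwine proved accessibility from almost every state and STLC from a subset of the equilibria. Two improvements are obtained. 1) Such a manipulator is accessible from every state and STLC from every equilibrium, apart from one explicit family of three-link equilibria at which STLC fails. For $N\geq4$ there is no exception. 2) Let the set of unactuated joints be arbitrary, and assume that no intermediate link carries the next joint at its center of percussion. Then global controllability is equivalent to accessibility from every state, and both hold if and only if the first joint is actuated and the parameters satisfy none of a finite list of explicit resonance conditions. In particular, for every $N$, an arbitrarily weak motor at the first joint controls the whole manipulator for almost all parameters, and also when the links are uniform rods of equal length.
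\end{abstract}

\section{Introduction}
A robot arm becomes an underactuated mechanical system when a motor fails or is left out to save weight. If the arm moves in a horizontal plane, every state of rest is an equilibrium, and none of them has a controllable linearization. Whether the arm can be steered, either locally or globally, must therefore be decided by nonlinear methods.

Three-link models have received the most attention. The work in \cite{arai} steered a manipulator with a free last joint by combining translations and rotations of the last link. The work in \cite{lynch,bullolynch} developed this idea into the method of decoupling vector fields, and \cite{mahindrakar} examined STLC for the different placements of two actuators. For $N$ links and one unactuated joint, the work in \cite{kobayashi} showed that global controllability depends on whether the first joint is actuated. Chen and Goodwine \cite{chen} proved that if it is actuated and $N\geq3$, then the manipulator is accessible from almost every state, and STLC from the equilibria at which one bracket vanishes and another does not. When the last joint is the unactuated one, these equilibria have measure zero.

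General tests reach further. For systems with one missing input, the work in \cite{deluca,cortes,bullolewis05} relates local controllability to the sign of a quadratic form. Its indefiniteness implies STLC, which covers almost every equilibrium in the setting of \cite{chen}. The test is inconclusive where the form is degenerate and semidefinite, as it is for a fully stretched arm. Other bracket conditions for multi-input systems were recently given in \cite{gherdaoui,beauchard}. For chains with several unactuated joints, related results are the sufficient conditions of Lyapunov type in \cite{kayumov} and the linear analysis in a rotating frame in \cite{cdc19}. We are not aware of a necessary and sufficient condition for an arbitrary set of actuators.

This paper extends the main theorem of \cite{chen} in two directions, for the model of Section~\ref{sec:model}. Theorem~\ref{thm:one} decides STLC at every equilibrium when $N\geq3$ and one joint other than the first is unactuated. STLC fails only for a three-link arm with a free last joint, when the first two links have equal length and are folded onto each other, and the third is neither parallel nor perpendicular to them. Theorem~\ref{thm:many} allows any set of unactuated joints, under the condition \eqref{eq:cp} on the centers of percussion. It shows that, once the first joint is actuated, the only obstruction to global controllability is a resonance in which some links stay parallel whatever torques are applied. Section~\ref{sec:tools} collects the tools, Section~\ref{sec:two} treats two links, and Section~\ref{sec:N} contains the main results.

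\section{Background on Nonlinear Controllability}
\label{sec:tools}
\subsection{Mechanical Systems}
Consider an analytic system on the torus $\mathbb{T}^N$,
\begin{equation}
\label{eq:mech}
\nabla_{\dot\theta}\dot\theta=\sum_a\tau_aY_a(\theta),
\end{equation}
where $\nabla$ is the Levi-Civita connection of the metric $\langle u,v\rangle=u^TM(\theta)v$. In the state $(\theta,\dot\theta)$ it is control-affine, with the geodesic spray $f$ as drift and input fields $g_a=(0,Y_a)$. Let $\varDelta$ be the distribution spanned by the Lie algebra that they generate.

Consider the states reachable from $x$ in time at most $T$ with $|\tau_a|\leq\eta$. The system is \emph{accessible} from $x$ if this set has interior points for all $T,\eta>0$, and \emph{STLC} from $x$ if $x$ is always one of them. It is \emph{controllable} if, for every $\eta>0$, any state can be steered to any other in finite time.

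The symmetric product of two vector fields is $\langle V:V'\rangle=\nabla_VV'+\nabla_{V'}V$. By a \emph{product} we mean one of the $Y_a$ or an iterated symmetric product of them. Its degree is the number of factors. It is \emph{bad} if each $Y_a$ occurs an even number of times, and \emph{good} otherwise. Let $D$ be the distribution spanned by the products, and $\operatorname{Lie}(D)$ the one spanned by the Lie algebra that they generate.

\begin{theorem}[known results]
\label{thm:known}
For the system \eqref{eq:mech}:

(i) It is accessible from $x$ if and only if $\dim\varDelta(x)=2N$ \cite{sj}.

(ii) $\varDelta(\theta,0)=\operatorname{Lie}(D)_\theta\oplus D_\theta$ \cite{lewismurray,book}.

(iii) It is STLC from $(\theta,0)$ if $D_\theta=\R^N$ and, at $\theta$, every bad product is a linear combination of good products of lower degree \cite{sussmann,lewismurray,book}.

(iv) It is controllable if $\dim\varDelta=2N$ everywhere \cite{bonnard,jurdjevic}.
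\end{theorem}

Part (iv) is the controllability theorem for a drift with dense recurrent points. It applies because $f$ preserves the Liouville measure and the compact sublevel sets of the energy.

We also use Nagano's theorem \cite{nagano}: the orbits of a family of analytic vector fields are connected immersed analytic submanifolds, whose tangent spaces are spanned by the Lie algebra of the family. The orbits of the products in $\mathbb{T}^N$ are called \emph{leaves}.

\begin{lemma}
\label{lm:rank}
(i) If $D_\theta=\R^N$, the system is accessible from $(\theta,v)$ for every $v$. (ii) The dimension of $D$ is constant on each leaf.
\end{lemma}

\begin{proof}
(i) The map $(\theta,v)\mapsto(\theta,\lambda v)$, $\lambda>0$, sends $f$ to $f/\lambda$ and $g_a$ to $\lambda g_a$, so it preserves $\dim\varDelta$. This dimension is $2N$ at $(\theta,0)$, hence at $(\theta,\lambda v)$ for small $\lambda$.

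(ii) Write $V^\uparrow=(0,V)$. Since $[V^\uparrow,[f,V'^\uparrow]]=\langle V:V'\rangle^\uparrow$, the Lie algebra of the system contains $[V^\uparrow,f]$ for every product $V$. This field equals $(V,0)$ at zero velocity. Hence the equilibria over a leaf lie in one orbit of that Lie algebra, on which $\dim\varDelta$ is constant. The dimension of $\operatorname{Lie}(D)$ is constant on the leaf, and Theorem~\ref{thm:known}(ii) gives the claim.
\end{proof}

\subsection{Manipulator Dynamics}
\label{sec:model}
Link $j$ runs from joint $j$ to joint $j+1$, or to the tip if $j=N$. It has length $l_j>0$, mass $m_j>0$ and moment of inertia $I_j>0$. Its center of mass lies on the link at distance $c_jl_j$ from joint $j$, where $0<c_j\leq1$. There is no gravity, friction or joint limit. These assumptions hold throughout.

We use absolute angles $\theta_j$. The joint angles are $q_j=\theta_j-\theta_{j-1}$, with $\theta_0=0$. Let $e_j=(\cos\theta_j,\sin\theta_j)$ and $n_j=e_j^\perp$, where $\perp$ is rotation by $\pi/2$, and write $v\times v'=v^\perp\cdot v'$. Define $b_j$ and a symmetric matrix $A$ by
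\begin{equation*}
\begin{aligned}
b_j&=l_j\Big(m_jc_j+\sum_{h>j}m_h\Big),\qquad A_{ij}=l_ib_j\quad(i<j),\\
A_{jj}&=I_j+l_j^2\Big(m_jc_j^2+\sum_{h>j}m_h\Big).
\end{aligned}
\end{equation*}
Since $A$ is the inertia matrix of the stretched arm, it is positive definite. Put $B=A^{-1}$ and
\begin{equation*}
M_{ij}=A_{ij}\cos(\theta_i-\theta_j),\quad S_{ij}=A_{ij}\sin(\theta_i-\theta_j).
\end{equation*}
The kinetic energy is $E=\frac12\dot\theta^TM\dot\theta$, and Lagrange's equations are
\begin{equation}
\label{eq:dyn}
M\ddot\theta+S(\dot\theta\circ\dot\theta)=\sum_{a\text{ actuated}}\tau_a(\eps_a-\eps_{a-1}).
\end{equation}
Here $\circ$ is the componentwise product, $\eps_1,\dots,\eps_N$ is the standard basis, and $\eps_0=0$. Thus $Y_a=M^{-1}(\eps_a-\eps_{a-1})$ and
\begin{equation}
\label{eq:conn}
\nabla_uv=\partial_uv+K(u\circ v),\qquad K=M^{-1}S.
\end{equation}
The indicator vector of an index set $\alpha$ is $\one_\alpha$, and $\one=(1,\dots,1)$.

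\subsection{Tests for One Unactuated Joint}
Suppose that joint $k\geq2$ is the only unactuated joint. We call links $1,\dots,k-1$ the \emph{head} and links $k,\dots,N$ the \emph{tail}. Set
\begin{equation*}
X=\sum_{j<k}l_je_j,\quad Z=\sum_{j\geq k}b_je_j,\quad\zeta=\sum_{j\geq k}\eps_j,
\end{equation*}
and $J=\langle\zeta,\zeta\rangle$. Both $Z$ and $J$ depend only on the tail angles. The input fields span $\cY=\ker p$, where
\begin{equation}
\label{eq:p}
p(v)=\langle\zeta,v\rangle=Z\times dX(v)+\sum_{i,j\geq k}M_{ij}v_j.
\end{equation}
The only term of $E$ that changes when the tail is rotated is $\dot X\cdot\dot Z$. Hence
\begin{equation}
\label{eq:Q}
Q(v):=\partial_\zeta E(\theta,v)=dZ(v)\times dX(v).
\end{equation}
Multiplying the left side of \eqref{eq:dyn} by $\zeta^T$ gives $\frac{d}{dt}p(\dot\theta)-Q(\dot\theta)$. A curve is therefore a trajectory for some torques if and only if
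\begin{equation}
\label{eq:pdot}
\tfrac{d}{dt}p(\dot\theta)=Q(\dot\theta).
\end{equation}
The same computation along the integral curves of a vector field $V$ in $\cY$ gives $p(\nabla_VV)=-Q(V)$. By polarization,
\begin{equation}
\label{eq:sym}
p(\langle V:V'\rangle)=-2Q(V,V')\quad\text{for }V,V'\text{ in }\cY.
\end{equation}
In particular, $D_\theta=\R^N$ if $Q$ does not vanish on $\cY_\theta$. Up to the factor $-2/J$, the functions $P_{ab}$ of \cite{chen} are the coefficients of $Q$ on $\cY$.

Part (i) of the next lemma is the known test \cite{deluca,cortes,bullolewis05}. Part (ii) is another instance of Theorem~\ref{thm:known}(iii). The curves in part (iii) are the kinematic motions of \cite{lynch,bullolynch}.

\begin{lemma}
\label{lm:tests}
Each of the following implies STLC from $(\theta,0)$.

(i) $Q$ takes both signs on $\cY_\theta$.

(ii) $Q$ vanishes on $\cY_\theta$, and for some vector fields $V,V'$ in $\cY$ the function $Q(V,V')$ has a nonzero derivative at $\theta$ along a vector of $\cY_\theta$.

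(iii) There is a smooth curve $\Gamma$ with $\Gamma(0)=\theta$ and $p(\Gamma')=Q(\Gamma')=0$ throughout, such that STLC holds from $(\Gamma(s),0)$ for a sequence $s\to0$.
\end{lemma}

\begin{proof}
(i) The null vectors of an indefinite form span the space. After a constant linear change of inputs, we may thus assume that $Q(Y_a)=0$ at $\theta$ for all $a$. Then $Q(Y_a,Y_{a'})\neq0$ for some $a\neq a'$. By \eqref{eq:sym}, the bad products of degree two lie in $\cY_\theta$, and the good products of degree at most two span $\R^N$. Theorem~\ref{thm:known}(iii) applies.

(ii) Expanding in the input fields shows that the derivative $Y_{a''}\big(Q(Y_a,Y_{a'})\big)$ is nonzero at $\theta$ for some $a,a',a''$. By \eqref{eq:sym},
\begin{equation*}
\langle Y_a:Y_{a'}\rangle=\tilde V-2J^{-1}Q(Y_a,Y_{a'})\zeta
\end{equation*}
with $\tilde V$ in $\cY$. Since $Q$ vanishes on $\cY_\theta$, we get at $\theta$
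\begin{equation*}
p(\langle Y_{a''}:\langle Y_a:Y_{a'}\rangle\rangle)=-2Y_{a''}\big(Q(Y_a,Y_{a'})\big)\neq0.
\end{equation*}
So the products of degrees one and three, which are good, span $\R^N$. Those of degree two lie in $\cY_\theta$, and Theorem~\ref{thm:known}(iii) applies.

(iii) Fix $T,\eta>0$ and a smooth $\chi:[0,T]\to[0,1]$ that equals $0$ near $0$ and $1$ near $T$. The motion $t\mapsto\Gamma(s\chi(t))$ satisfies \eqref{eq:pdot}, and its torques tend to zero uniformly as $s\to0$. Choose $s$ in the given sequence so that they are bounded by $\eta$. A neighborhood of $(\Gamma(s),0)$ is then reachable from $(\theta,0)$ within time $2T$. The flow under the time-reversed torques is a diffeomorphism that takes $(\Gamma(s),0)$ to $(\theta,0)$. Hence a neighborhood of $(\theta,0)$ is reachable within time $3T$.
\end{proof}

To evaluate $Q$, call $y\in\cY$ \emph{internal} if it is supported on the tail. For $u$ supported on the head, put $\hat u=u-J^{-1}(Z\times dX(u))\zeta$. Then $\hat u\in\cY$, and every vector of $\cY$ has the form $\hat u+y$ with $y$ internal. Since $dZ(\zeta)=Z^\perp$,
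\begin{equation}
\label{eq:Qsplit}
\begin{aligned}
Q(\hat u+y)={}&J^{-1}\big(Z\times dX(u)\big)\big(Z\cdot dX(u)\big)\\
&+dZ(y)\times dX(u).
\end{aligned}
\end{equation}
For $u=\eps_1$ this gives, at every configuration,
\begin{equation}
\label{eq:Q1}
\begin{aligned}
Q(\hat\eps_1)&=l_1^2J^{-1}(Z\cdot e_1)(Z\cdot n_1),\\
2Q(\hat\eps_1,y)&=l_1\,dZ(y)\cdot e_1.
\end{aligned}
\end{equation}
If $k=N$, eliminating $\dot\theta_N$ between \eqref{eq:p} and \eqref{eq:pdot} gives
\begin{equation}
\label{eq:last}
\dot p+\frac{b_N}{A_{NN}}(e_N\cdot\dot X)\,p=\frac{b_N^2}{A_{NN}}(e_N\cdot\dot X)(n_N\cdot\dot X).
\end{equation}

\section{Two-Link Model}
\label{sec:two}
The obstructions that matter for $N$ links can already be seen with two.

\subsection{Pendubot Configuration}
Let only the first joint be actuated. It is known that STLC can then hold only on a thin set of equilibria \cite{mullhaupt}.

\begin{prop}
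\label{prop:two}
The pendubot is STLC from $(\theta,0)$ if and only if $\sin2q_2=0$ and $A_{22}+A_{12}\cos q_2\neq0$. It is controllable if and only if $A_{12}\neq A_{22}$.
\end{prop}

\begin{proof}
The right side of \eqref{eq:last} is a positive multiple of $\dot\theta_1^2\sin2q_2$. If $\sin2q_2\neq0$ initially, then $p$ cannot take the opposite sign in small time, and STLC fails.

If $A_{12}=A_{22}$, the second row of \eqref{eq:dyn} becomes
\begin{equation*}
\ddot q_2=-(1+\cos q_2)\ddot\theta_1-\dot\theta_1^2\sin q_2.
\end{equation*}
The set $\{q_2=\pi,\ \dot q_2=0\}$ is then invariant for all torques. This excludes controllability, and also STLC at $q_2=\pi$.

The line $\cY$ is spanned by $\hat\eps_1$, and
\begin{equation*}
Q(\hat\eps_1)=\frac{A_{12}^2\sin2q_2}{2A_{22}},\quad dq_2(\hat\eps_1)=-1-\frac{A_{12}}{A_{22}}\cos q_2.
\end{equation*}
Lemma~\ref{lm:tests}(ii) gives STLC at all remaining equilibria. If $A_{12}\neq A_{22}$, then $D_\theta=\R^2$ for all $\theta$, and Lemma~\ref{lm:rank} and Theorem~\ref{thm:known}(iv) give controllability.
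\end{proof}

\begin{remark}
The controllability of the pendubot, as recalled in \cite{chen}, thus needs the proviso $A_{12}\neq A_{22}$. It fails for uniform rods with $l_2=3l_1/2$.
\end{remark}

\subsection{Acrobot Configuration}
\label{sec:acrobot}
If the first joint is unactuated, the angular momentum $\one^TM\dot\theta$ is conserved, and its level sets have empty interior. The system is therefore not controllable, and it is neither accessible nor STLC from any state \cite{oriolo,chen}. The same argument holds for any $N$ and any placement of the other actuators.

\section{Three-Link and $N$-Link Models}
\label{sec:N}
\subsection{Three-link Analysis}
The sign obstruction of the pendubot survives in one three-link geometry.

\begin{prop}
\label{prop:exc}
Let joint $k$ be the only unactuated joint, and suppose that
\begin{equation}
\label{eq:exc}
N=k=3,\quad l_1=l_2,\quad q_2=\pi,\quad\sin2q_3\neq0.
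\end{equation}
For every torque bound $\eta$ there is a $T>0$ such that the states reachable from $(\theta,0)$ within time $T$ do not contain a neighborhood of $(\theta,0)$.
\end{prop}

\begin{proof}
Write $\theta_1=\varphi+\psi$ and $\theta_2=\varphi+\pi-\psi$, with $\psi(0)=0$. Then $X=z(-\sin\varphi,\cos\varphi)$, where $z=2l_1\sin\psi$. With $\vartheta=\theta_3-\varphi$,
\begin{equation*}
\begin{aligned}
e_3\cdot\dot X&=\dot z\sin\vartheta-z\dot\varphi\cos\vartheta,\\
n_3\cdot\dot X&=\dot z\cos\vartheta+z\dot\varphi\sin\vartheta.
\end{aligned}
\end{equation*}
Let $s$ be the initial sign of $\sin2\vartheta$, which is that of $\sin2q_3$. For small $T$, all trajectories with torques bounded by $\eta$ stay uniformly close to the initial state. Hence
\begin{equation*}
s\,(e_3\cdot\dot X)(n_3\cdot\dot X)\geq C_1\dot z^2-C_2z^2,
\end{equation*}
where $C_1,C_2>0$ depend only on the initial state. Also, the integrating factor of \eqref{eq:last} between any two times in $[0,T]$ lies in $[1/2,2]$. Since $z(0)=0$, we have $\int_0^tz^2\leq T^2\int_0^t\dot z^2$ for $t\leq T$. Thus
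\begin{equation*}
s\,p(t)\geq\frac{b_3^2}{A_{33}}\Big(\frac{C_1}{2}-2C_2T^2\Big)\int_0^t\dot z^2\geq0
\end{equation*}
for small $T$, and no state with $sp<0$ is reached.
\end{proof}

The invariant set of the pendubot also has a three-link analogue. Let only the first joint be actuated, and consider motions with $e_3=\sigma e_2$, $\sigma=\pm1$. The last two rows of \eqref{eq:dyn} are then proportional if
\begin{equation}
\label{eq:bell}
\frac{A_{22}+\sigma A_{23}}{b_2}=\frac{A_{23}+\sigma A_{33}}{b_3}.
\end{equation}
In that case links 2 and 3, once they move as one body, do so for every torque. Uniform rods of equal density satisfy \eqref{eq:bell} with $\sigma=-1$ when $l_3=(\sqrt2-1)l_2$. This is the mechanism of the bell that swings together with its clapper and does not ring, which goes back to Veltmann \cite{veltmann}.

\subsection{$N$-link Analysis: One Unactuated Joint}

\begin{theorem}
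\label{thm:one}
Let $N\geq3$, and let joint $k\geq2$ be the only unactuated joint. The manipulator is accessible from every state. It is STLC from an equilibrium if and only if \eqref{eq:exc} does not hold there. In particular, for $N\geq4$ it is STLC from every equilibrium.
\end{theorem}

\begin{proof}
Call the head \emph{collinear} if $e_j=\pm e_1$ for all $j<k$. The image of $dX$ is then $\R n_1$, and otherwise it is $\R^2$. The internal vector field $y^\circ=\eps_N-J^{-1}p(\eps_N)\zeta$ depends only on the tail angles, and $dZ(y^\circ)=b_Nn_N\neq0$ wherever $Z=0$.

\textbf{Case 1: the head is not collinear.}
If $Z\neq0$, the first term of \eqref{eq:Qsplit} takes both signs. If $Z=0$, the second term does, with $y=y^\circ$. Lemma~\ref{lm:tests}(i) applies.

In the remaining cases the head is collinear.

\textbf{Case 2: $dZ(y)\cdot e_1\neq0$ for some internal $y$.}
By \eqref{eq:Qsplit}, $Q(\hat\eps_1+ty)$ is a nonconstant affine function of $t$. Lemma~\ref{lm:tests}(i) applies.

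\textbf{Case 3: $Z\cdot e_1=0$, and Case 2 does not hold.}
By \eqref{eq:Qsplit}, $Q$ vanishes on $\cY_\theta$, and $\eps_1\in\cY_\theta$ by \eqref{eq:p}. If $Z\neq0$, then \eqref{eq:Q1} gives
\begin{equation*}
\partial_{\theta_1}Q(\hat\eps_1)=l_1^2J^{-1}|Z|^2\neq0.
\end{equation*}
If $Z=0$, then $dZ(y^\circ)$ is nonzero and orthogonal to $e_1$, so
\begin{equation*}
2\,\partial_{\theta_1}Q(\hat\eps_1,y^\circ)=l_1\,dZ(y^\circ)\cdot n_1\neq0.
\end{equation*}
Lemma~\ref{lm:tests}(ii) applies.

\textbf{Case 4: $Z\cdot e_1\neq0$ and $k<N$.}
We construct a motion of the tail that leads into Case 2. Choose positive real representatives $\bar q_j$ of the joint angles $q_j$, $j>k$. Define a curve $\theta(t)$, $t\in\R$, by keeping the head fixed, setting $q_j(t)=t\bar q_j$ for $j>k$, and solving $p(\theta')=0$ for $\theta_k'$. Choose the constant of integration so that $\theta(1)$ is the given configuration. The velocity $\theta'$ is internal, so $Q(\theta')=0$.

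By \eqref{eq:p}, $\theta_k'$ is an even analytic function of $t$. Hence $\theta_j(t)-\theta_k(0)$ is odd for all $j\geq k$, and
\begin{gather*}
Z(t)+Z(-t)=2\lambda(t)Z(0),\\
\lambda(t)=\frac{\sum_{j\geq k}b_j\cos(\theta_j(t)-\theta_k(0))}{\sum_{j\geq k}b_j}.
\end{gather*}
For small $t\neq0$ the tail is not straight, so $\lambda(t)<1$. It follows that $Z(t)\cdot e_1$ cannot be a nonzero constant. It is nonzero at $t=1$, so it is not constant, and by analyticity its derivative is nonzero for all $t\neq1$ close to $1$. These configurations belong to Case 2, and Lemma~\ref{lm:tests}(iii) applies.

\textbf{Case 5: $Z\cdot e_1\neq0$, $k=N$, and either $N\geq4$ or $X\neq0$.}
Fix $\theta_N$, and consider the level set of $Z\times X$ through the given point in the space of head angles. It is a smooth hypersurface near that point, because $Z\times dX(\eps_1)=l_1Z\cdot e_1\neq0$. Along any curve in it the last link translates along its own axis, and $p=Q=0$ by \eqref{eq:p} and \eqref{eq:Q}.

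The hypersurface has a tangent vector that is not a multiple of $(1,\dots,1)$. For $N\geq4$ this holds because its dimension is $N-2\geq2$. For $N=3$ the vector $X$ is a nonzero multiple of $e_1$, so $Z\times dX(\eps_1+\eps_2)=Z\cdot X\neq0$ and $(1,1)$ is not tangent. A curve with such an initial tangent enters Case 1 immediately, and Lemma~\ref{lm:tests}(iii) applies.

\textbf{Case 6: $Z\cdot e_1\neq0$, $N=k=3$ and $X=0$.}
Here $l_1=l_2$ and $q_2=\pi$. If $Z\cdot n_1\neq0$, then \eqref{eq:exc} holds, and STLC fails by Proposition~\ref{prop:exc}. If $Z\cdot n_1=0$, then $Q$ vanishes on $\cY_\theta$ by \eqref{eq:Qsplit}, since zero is the only internal vector. The vector $\eps_1+\eps_2$ lies in $\cY_\theta$, and the derivative of $Q(\hat\eps_1)$ along it is $-l_1^2J^{-1}|Z|^2\neq0$. Lemma~\ref{lm:tests}(ii) applies.

This proves the statement about STLC. Where STLC holds, $D_\theta=\R^N$ by Theorem~\ref{thm:known}(i) and (ii). Where \eqref{eq:exc} holds, $Q(\hat\eps_1)\neq0$, so again $D_\theta=\R^N$. Lemma~\ref{lm:rank}(i) gives accessibility from every state.
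\end{proof}

\begin{remark}
In Case 5 with $Z\cdot n_1\neq0$, the form $Q$ has rank one on $\cY_\theta$. No choice of input basis then satisfies the hypothesis of Theorem~\ref{thm:known}(iii), although STLC holds. The form also has rank one under \eqref{eq:exc}, so its signature alone does not decide STLC.
\end{remark}

\subsection{$N$-link Analysis: Any Set of Unactuated Joints}
Now let $N\geq2$, and let the set of actuated joints be arbitrary. Define
\begin{equation*}
\kappa_j=m_jc_j^2+I_j/l_j^2,\qquad\gamma_j=m_jc_j-\kappa_j.
\end{equation*}
We will assume that
\begin{equation}
\label{eq:cp}
\gamma_j\neq0\quad\text{for }2\leq j\leq N-1.
\end{equation}
This says that joint $j+1$ is not the center of percussion of link $j$ about joint $j$. It holds for thin rods with any density, because then $\gamma_j=\int s(1-s)\,dm>0$, where $s\in[0,1]$ is the relative position along the rod.

Call link $j$ \emph{driven} if joint $j$ or joint $j+1$ is actuated. For a partition $\Pi$ of $\{1,\dots,N\}$ and signs $\sigma\in\{\pm1\}^N$, define the $N\times|\Pi|$ matrix
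\begin{equation*}
\hat A_{i\beta}=\sum_{j\in\beta}A_{ij}\sigma_j,\qquad\beta\in\Pi.
\end{equation*}
We call $(\Pi,\sigma)$ a \emph{resonance} if $|\Pi|<N$ and every block $\alpha\in\Pi$ has the following two properties.

(R1) The rows of $\hat A$ indexed by $\alpha$ form a matrix of rank one.

(R2) If $j\in\alpha$ is driven, the rows indexed by $\alpha\setminus\{j\}$ are zero.

This is a finite test on the constant matrix $A$. The relations $A_{12}=A_{22}$ for two links and \eqref{eq:bell} for three links are examples. The definition resembles that of balanced synchrony patterns in coupled cell networks \cite{stewart}.

Let $L_{\Pi,\sigma}$ be the torus of configurations with $e^{\iu\theta_j}=\sigma_je^{\iu\varphi_\alpha}$ for $j\in\alpha$, where the angles $\varphi_\alpha$, $\alpha\in\Pi$, are free. On this torus the links of each block are parallel, and for $i\in\alpha$
\begin{equation}
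\label{eq:block}
\big((M+\iu S)\one_\beta\big)_i=\sigma_i\hat A_{i\beta}\,e^{\iu(\varphi_\alpha-\varphi_\beta)}.
\end{equation}

\begin{theorem}
\label{thm:many}
Assume \eqref{eq:cp}. For any set of actuated joints, the following are equivalent.

(a) The manipulator is accessible from every state.

(b) The manipulator is controllable.

(c) The first joint is actuated and there is no resonance.

If the first joint is actuated, the manipulator is accessible from almost every state, whether or not there is a resonance.
\end{theorem}

The main task is to show that any loss of rank comes from a resonance. For this we use the function
\begin{equation*}
F(\theta)=(M^{-1})_{11},
\end{equation*}
which is the angular acceleration of link 1, at rest, under a unit torque at the first joint. The next two lemmas are proved in the Appendix.

\begin{lemma}
\label{lm:morse}
Assume \eqref{eq:cp}. At every critical point of $F$, the kernel of the Hessian is $\R\one$. The point $(0,\dots,0,\pi/2)$ is critical. Moreover, $B_{j1}\neq0$ for all $j$.
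\end{lemma}

\begin{lemma}
\label{lm:structure}
Let the first joint be actuated, and let $(\Pi,\sigma)$ be a resonance with a block of size one. Then for some $1\leq\nu\leq N-2$ the blocks are $\{1\},\dots,\{\nu\}$ and $\{\nu+1,\dots,N\}$, the joints $\nu+1,\dots,N$ are unactuated, and for some $\lambda\neq0$
\begin{equation}
\label{eq:tail}
\sum_{j>\nu}A_{ij}\sigma_j=\lambda b_i\quad\text{for all }i>\nu.
\end{equation}
\end{lemma}

\begin{lemma}
\label{lm:lock}
Assume \eqref{eq:cp}, and let the first joint be actuated. If $\theta^*$ is a critical point of $F$ with $D_{\theta^*}\neq\R^N$, then $\theta^*\in L_{\Pi,\sigma}$ for a resonance $(\Pi,\sigma)$ such that $|B_{j1}|$ is constant on each block.
\end{lemma}

\begin{proof}
Let $L$ be the leaf through $\theta^*$. At a point $\theta\in L$, write $U=D_\theta$, and let $W$ be its orthogonal complement for $M$. Every $\xi\in W$ has $\xi_1=\langle Y_1,\xi\rangle=0$.

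\textbf{Step 1: $L$ is totally geodesic, $TL=U$, and $\one\in U$.}
The field $Y_1$ is locally the gradient of $\theta_1$, and $F=\langle Y_1,Y_1\rangle$. Therefore
\begin{equation}
\label{eq:gradF}
\grad F=\langle Y_1:Y_1\rangle.
\end{equation}
By Lemma~\ref{lm:rank}(ii), some products $V_i$ form a frame of $D$ on $L$ near $\theta^*$. There $\grad F=\sum\phi_iV_i$ with $\phi_i(\theta^*)=0$. The self-adjoint Hessian $Hv=\nabla_v\grad F$ at $\theta^*$ thus satisfies
\begin{equation*}
Hv=\sum d\phi_i(v)V_i\in U\quad\text{for }v\in T_{\theta^*}L.
\end{equation*}
In particular $HU\subset U$, so $HW\subset W$. By Lemma~\ref{lm:morse}, $W\cap\ker H=0$, so $HW=W$. Consequently, any vector $v$ with $Hv\in U$ is orthogonal to $W$ and lies in $U$. This gives $\one\in U$ and $T_{\theta^*}L=U$.

Since $U\subset TL$ and both have constant dimension, $TL=U$ on all of $L$. The products are invariant under rigid rotation of the arm, so their flows preserve the field $\one$. They also preserve $TL$, so $\one\in U$ on all of $L$. Finally, for products $V,V'$ the field $2\nabla_VV'=\langle V:V'\rangle+[V,V']$ is tangent to $L$. Hence $L$ is totally geodesic.

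\textbf{Step 2: a curvature identity.}
By \eqref{eq:conn}, $Ku=\nabla_u\one\in U$ for $u\in U$. Define the symmetric matrix
\begin{equation*}
C=M+SM^{-1}S=M(I+\iu K)(I-\iu K).
\end{equation*}
We use complex coordinates for the links (see, e.g., \cite{meinsma}). With $\Phi=\operatorname{diag}(e^{\iu\theta_j})$ we have $M+\iu S=\Phi A\Phi^{-1}$. So $I\pm\iu K$ and $C$ are invertible, and
\begin{equation*}
(I-\iu K)C^{-1}=(M+\iu S)^{-1}=\Phi B\Phi^{-1}.
\end{equation*}
Since $KU\subset U$, we have $CU=MU$. Thus $U$ and $W$ are orthogonal complements for $C$ as well. Since $\eps_1=MY_1\in MU$, the vector $w=C^{-1}\eps_1$ lies in $U$, and
\begin{equation}
\label{eq:w}
(w-\iu Kw)_j=B_{j1}e^{\iu(\theta_j-\theta_1)}.
\end{equation}

The map $\theta\mapsto\Phi\one$ embeds $(\mathbb{T}^N,M)$ isometrically in the flat space $\mathbb{C}^N$ with inner product $\operatorname{Re}(\bar z^TAz')$. Its second derivative in the directions $u,v$ is $-\Phi(u\circ v)$. By \eqref{eq:conn}, the tangential part of $-\Phi x$, $x\in\R^N$, corresponds to $Kx$. The normal parts of $-\Phi x$ and $-\Phi x'$ therefore have the inner product
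\begin{equation*}
x^TMx'-(Kx)^TMKx'=x^TCx',
\end{equation*}
where $S^T=-S$ is used. The Gauss equation gives the curvature tensor:
\begin{equation*}
\begin{aligned}
\langle R(u,v)u',\xi\rangle={}&(v\circ u')^TC(u\circ\xi)\\
&-(u\circ u')^TC(v\circ\xi).
\end{aligned}
\end{equation*}
Because $L$ is totally geodesic, this vanishes for $u,v,u'\in U$ and $\xi\in W$. Taking $v=\one$ yields
\begin{equation}
\label{eq:key}
u'^TC(u\circ\xi)=(u\circ u')^TC\xi.
\end{equation}
For $u'=w$ the left side is $u_1\xi_1=0$. We conclude that $w\circ U\subset U$ at every point of $L$.

\textbf{Step 3: the links are parallel in blocks.}
By \eqref{eq:w}, $w_j=B_{j1}\cos(\theta_j-\theta_1)$. Let $\Pi$ be the partition in which $i$ and $j$ share a block when $w_i=w_j$ identically on $L$. By analyticity, different blocks have different values of $w$ on a dense subset of $L$. There each $\one_\alpha$ is a polynomial in $w$ under $\circ$, so $\one_\alpha\in U$ by Steps 1 and 2. By continuity this holds on all of $L$.

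Let $i,j\in\alpha$. If $1\notin\alpha$, differentiating $w_i=w_j$ along $\one_\alpha$ gives the same identity with sines. Hence
\begin{equation}
\label{eq:par}
B_{i1}e^{\iu\theta_i}=B_{j1}e^{\iu\theta_j}\quad\text{on }L.
\end{equation}
If $1\in\alpha$, then $B_{j1}\cos(\theta_j-\theta_1)=B_{11}$ on $L$ for all $j\in\alpha$. The $B_{j1}$ are nonzero and $L$ is connected, so in both cases $\theta_i-\theta_j$ is constant on $L$. Therefore
\begin{equation*}
U=TL=\spn\{\one_\alpha:\alpha\in\Pi\},\qquad|\Pi|<N.
\end{equation*}
As $w$ and $Kw$ lie in $U$, \eqref{eq:w} now gives \eqref{eq:par} for the block of $1$ too. So $|B_{j1}|$ is constant on blocks, and $L$ is an open subset of $L_{\Pi,\sigma}$ for $\sigma_j=\operatorname{sign}B_{j1}$.

\textbf{Step 4: $(\Pi,\sigma)$ is a resonance.}
The space $U$ is closed under $\circ$, so the right side of \eqref{eq:key} vanishes. Hence $U\circ W\subset W$. Thus $W$, and with it its annihilator $MU$, is invariant under multiplication by each $\one_\alpha$. It follows that
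\begin{equation*}
MU=\bigoplus_{\alpha\in\Pi}\one_\alpha\circ MU.
\end{equation*}
The summand of $\alpha$ contains $\rho_\alpha=\one_\alpha\circ M\one_\alpha$, whose entries have the positive sum $\one_\alpha^TM\one_\alpha$. Since $\dim MU=|\Pi|$, this summand is the line $\R\rho_\alpha$.

Choose a point of $L$ at which all $\cos(\varphi_\alpha-\varphi_\beta)$ are nonzero. By the real part of \eqref{eq:block}, the vectors $(\sigma_i\hat A_{i\beta})_{i\in\alpha}$, $\beta\in\Pi$, span $\R\rho_\alpha$. This is (R1).

If joint $a\geq2$ is actuated, then $\eps_a-\eps_{a-1}\in MU$. Its entries sum to zero, so it is not a multiple of any $\rho_\alpha$. Hence $a$ and $a-1$ lie in different blocks, and $\eps_a,\eps_{a-1}\in MU$. Also $\eps_1\in MU$. So $\R\rho_\alpha=\R\eps_j$ whenever $j\in\alpha$ is driven, which is (R2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Theorem~\ref{thm:known} shows that (a) implies (b).

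\textbf{(b) implies (c).}
The first joint is actuated by Section~\ref{sec:acrobot}. Suppose that $(\Pi,\sigma)$ is a resonance, and let $U=\spn\{\one_\alpha\}$ be the tangent space of $L_{\Pi,\sigma}$. By (R1), for each $\alpha$ the vectors $(\sigma_i\hat A_{i\beta})_{i\in\alpha}$, extended by zero, span a line in $\R^N$. Let $\mathcal{P}$ be the sum of these $|\Pi|$ lines. By \eqref{eq:block}, both $MU$ and $SU$ lie in $\mathcal{P}$ on $L_{\Pi,\sigma}$, and $MU=\mathcal{P}$ by dimension. By (R2), $\eps_j\in\mathcal{P}$ for every driven link $j$, so the right side of \eqref{eq:dyn} lies in $\mathcal{P}$.

If $\dot\theta\in U$, then $\dot\theta\circ\dot\theta\in U$, and \eqref{eq:dyn} gives $\ddot\theta\in U$. The proper closed submanifold $L_{\Pi,\sigma}\times U$ is therefore invariant for all torques, which contradicts (b).

\textbf{(c) implies (a).}
Suppose that $\Sigma=\{\theta:D_\theta\neq\R^N\}$ is nonempty. It is compact, and by Lemma~\ref{lm:rank}(ii) it is a union of leaves. By \eqref{eq:gradF} it is invariant under the gradient flow of $F$. A point at which $F|_\Sigma$ is maximal is thus a critical point of $F$ on $\mathbb{T}^N$. Lemma~\ref{lm:lock} then gives a resonance, contrary to (c). So $\Sigma$ is empty, and (a) follows from Lemma~\ref{lm:rank}(i).

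\textbf{Accessibility from almost every state.}
Let the first joint be actuated, and consider the critical point $\theta^*=(0,\dots,0,\pi/2)$. If $D_{\theta^*}\neq\R^N$, then $\theta^*\in L_{\Pi,\sigma}$ for a resonance. No other link is parallel to link $N$, so $\{N\}$ is a block. This contradicts Lemma~\ref{lm:structure}. Hence some $N$ products are independent at $\theta^*$, and by analyticity at almost every $\theta$. Lemma~\ref{lm:rank}(i) completes the proof.
\end{proof}

\begin{corollary}
\label{cor:base}
Assume \eqref{eq:cp}. If $|B_{11}|,\dots,|B_{N1}|$ are distinct, the manipulator is controllable by the first joint alone. These hypotheses hold for almost all parameters, and for uniform rods of equal length and arbitrary masses.
\end{corollary}

\begin{proof}
By Lemma~\ref{lm:lock}, $D$ has full rank at every critical point of $F$. As in the preceding proof, $\Sigma$ is then empty, and the manipulator is controllable.

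Fix $m_j$, $c_j$ and $I_j/l_j^2$ so that \eqref{eq:cp} holds. Then $A_{ij}/(l_il_j)$ does not depend on the lengths, and neither does the nonzero number $l_1l_jB_{j1}$. The hypothesis therefore fails only when $(l_1,\dots,l_N)$ lies on one of $N(N-1)/2$ hyperplanes.

For uniform rods, $\kappa_j=m_j/3$ and $\gamma_j=m_j/6$. The numbers $\lambda_j$ in \eqref{eq:rec} of the Appendix then lie in $(0,1/2]$. For equal lengths, \eqref{eq:rec} gives
\begin{equation*}
|B_{j1}|=B_{11}(1+\lambda_j)\prod_{h=2}^{j-1}\lambda_h\qquad(j\geq2).
\end{equation*}
Since $\lambda_j(1+\lambda_{j+1})\leq3/4$, we obtain $|B_{21}|>|B_{11}|>|B_{31}|>\dots>|B_{N1}|$.
\end{proof}

\begin{corollary}
Assume \eqref{eq:cp}. Let the first joint be actuated, and let more than half of the links be driven. Then controllability fails if and only if, for some $1\leq\nu\leq N-2$, the joints $\nu+1,\dots,N$ are unactuated and \eqref{eq:tail} holds for some signs $\sigma_j$ and some $\lambda$.
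\end{corollary}

\begin{proof}
By (R1) and (R2), two driven links cannot share a block. A resonance thus has more than $N/2$ blocks, so one of them has size one and Lemma~\ref{lm:structure} applies. Conversely, under the stated condition, the partition of that lemma is a resonance, because row $i>\nu$ of $\hat A$ equals $b_i(\sigma_1l_1,\dots,\sigma_\nu l_\nu,\lambda)$.
\end{proof}

\begin{remark}
Condition \eqref{eq:cp} cannot be dropped from Theorem~\ref{thm:many}. Let $N=3$, $l_1=l_2$ and $\gamma_2=0$, with only the first joint actuated. Then $A_{12}=A_{22}$ and $A_{13}=A_{23}$, so \eqref{eq:dyn} leaves $\{q_2=\pi,\ \dot q_2=\dot\theta_3=0\}$ invariant. Yet there is no resonance. By Lemma~\ref{lm:structure}, the only candidates are the single block and the partition $\{1\},\{2,3\}$. Each of them forces $A_{22}A_{33}=A_{23}^2$, which contradicts positive definiteness.
\end{remark}

\section{Conclusions}
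For $N\geq3$ links and one unactuated joint other than the first, the manipulator is accessible from every state and STLC from every equilibrium outside the three-link family \eqref{eq:exc}. This replaces the subsets in the main theorem of \cite{chen} by the exact sets.

For an arbitrary set of actuators, and under condition \eqref{eq:cp}, controllability fails only through conservation of angular momentum or through a resonance, which can be read off from the inertia matrix of the stretched arm. Two questions are not settled here when several joints are unactuated: from which equilibria STLC holds, and which further obstructions to controllability occur when \eqref{eq:cp} fails.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lm:morse}}
At each configuration, give the arm the velocity $\omega=M^{-1}\eps_1$. Let $v_j=\sum_{h<j}l_h\omega_hn_h$ be the velocity of joint $j$. Let $P_j$ be the total linear momentum of links $j,\dots,N$, with $P_{N+1}=0$. For $k=j$ we have $dX(\omega)=v_j$, and $P_j-dZ(\omega)$ is a multiple of $v_j$. Hence \eqref{eq:Q} gives
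\begin{equation}
\label{eq:dF}
\frac{\partial F}{\partial q_j}=-\omega^T\frac{\partial M}{\partial q_j}\omega=2\,v_j\times P_j\qquad(j\geq2).
\end{equation}
Also $\partial F/\partial q_1=0$, so $\one$ lies in the kernel of the Hessian at a critical point.

The kinetic energy of links $j,\dots,N$ is a quadratic form in $v_j,\omega_j,\dots,\omega_N$. For $j\geq2$ its partial derivatives are $P_j$ and $(M\omega)_h=0$, $h\geq j$. So it equals $\frac12v_j\cdot P_j$. Thus $v_j\cdot P_j\geq0$, and $v_j=0$ implies $P_j=0$.

For $j\geq2$ write $v_j=x_je_j+y_jn_j$ and $v_{j+1}=x_je_j+y_j'n_j$, where $y_j'=y_j+l_j\omega_j$. The center of mass of link $j$ has velocity $\bar v_j=(1-c_j)v_j+c_jv_{j+1}$. We have $P_j=P_{j+1}+m_j\bar v_j$ and
\begin{equation*}
0=(M\omega)_j=I_j\omega_j+l_jn_j\cdot(m_jc_j\bar v_j+P_{j+1}).
\end{equation*}
These equations become
\begin{equation}
\label{eq:link}
\begin{aligned}
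n_j\cdot P_{j+1}&=-\gamma_jy_j-\kappa_jy_j',\\
n_j\cdot P_j&=(m_j-2\gamma_j-\kappa_j)y_j+\gamma_jy_j',\\
e_j\cdot P_j&=m_jx_j+e_j\cdot P_{j+1}.
\end{aligned}
\end{equation}

Suppose that $v_{j+1}=0$ for some $2\leq j\leq N-1$. Then $P_{j+1}=0$ and $x_j=y_j'=0$, so $y_j=0$ by \eqref{eq:link} and \eqref{eq:cp}, and $v_j=0$. Since $v_2=l_1Fn_1\neq0$, none of $v_2,\dots,v_N$ vanishes. We may therefore set
\begin{equation*}
\mu_j=\frac{v_{j+1}\cdot P_{j+1}}{|v_{j+1}|^2}\geq0\quad(2\leq j<N),\qquad\mu_N=0.
\end{equation*}

Let $\theta^*$ be critical, and let $\delta$ lie in the kernel of the Hessian. Evaluate all quantities at $\theta^*+t\delta$, and write $\equiv$ for equality up to $O(t^2)$. By \eqref{eq:dF}, $v_j\times P_j\equiv0$ for all $j\geq2$. Hence $P_{j+1}\equiv\mu_jv_{j+1}$, and \eqref{eq:link} gives
\begin{equation}
\label{eq:ratio}
y_j'\equiv-\frac{\gamma_j}{\kappa_j+\mu_j}\,y_j
\end{equation}
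and then
\begin{equation*}
0\equiv v_j\times P_j\equiv-x_jy_j\,\frac{(\kappa_j+\gamma_j+\mu_j)^2}{\kappa_j+\mu_j}.
\end{equation*}
Since $\kappa_j+\gamma_j=m_jc_j>0$ and $v_j\neq0$, either $x_j\equiv0$, or $y_j\equiv y_j'\equiv0$. In both cases the direction of $v_j$, and that of $v_{j+1}$ if $j<N$, turns at $t=0$ at the same rate $\delta_j$ as link $j$. The direction of $v_2$ also turns at the rate $\delta_1$. Hence $\delta_1=\delta_2=\dots=\delta_N$, which proves the first claim.

At $(0,\dots,0,\pi/2)$ the matrix $M$ is block diagonal, so $\omega_N=0$. All $v_j$ and $P_j$ are then parallel to $n_1$, and the point is critical by \eqref{eq:dF}.

At $\theta=0$ all $v_j$ and $P_j$ are again parallel to $n_1$, so this point is critical too. Here $\omega=B\eps_1$ and $y_j'=y_{j+1}$, where $y_{N+1}$ stands for $y_N'$. With $\lambda_j=\gamma_j/(\kappa_j+\mu_j)$, \eqref{eq:ratio} gives
\begin{equation}
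\label{eq:rec}
\begin{gathered}
y_2=l_1B_{11},\qquad y_{j+1}=-\lambda_jy_j,\\
l_jB_{j1}=-(1+\lambda_j)y_j\qquad(2\leq j\leq N).
\end{gathered}
\end{equation}
We have $B_{11}>0$, $|y_j|=|v_j|\neq0$, and $1+\lambda_j=(m_jc_j+\mu_j)/(\kappa_j+\mu_j)>0$. So $B_{j1}\neq0$ for all $j$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lm:structure}}
All entries of $A$ are positive, so the column of $\hat A$ that belongs to a block of size one has no zero entry. By (R2), every driven link then forms a block by itself. In particular $\{1\}$ is a block, and its column has the entries $\sigma_1l_1b_i$ for $i>1$. By (R1),
\begin{equation}
\label{eq:equal}
\hat A_{i\beta}/b_i=\hat A_{j\beta}/b_j\quad\text{for all }\beta\in\Pi
\end{equation}
whenever $i$ and $j$ share a block.

Put $r_j=l_j/b_j$, so that $A_{ih}=b_ib_hr_{\min(i,h)}$ for $i\neq h$. The sequence $r_j$ is strictly increasing, because
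\begin{equation*}
1/r_j-1/r_{j+1}=m_jc_j+m_{j+1}(1-c_{j+1})>0.
\end{equation*}

Let $\Lambda=\{\nu+1,\dots,N\}$ be the longest final interval contained in one block. Then $\nu\geq1$. Apply \eqref{eq:equal} to $i,j\in\Lambda$, with $\beta$ the block containing $\Lambda$. An index $h\leq\nu$ of $\beta$ contributes $\sigma_hl_h$ to both sides, so \eqref{eq:tail} holds for some $\lambda$. Multiplying \eqref{eq:tail} by $\sigma_i$ and summing gives
\begin{equation}
\label{eq:nonzero}
\lambda\sum_{h\in\Lambda}\sigma_hb_h=\sum_{i,h\in\Lambda}\sigma_iA_{ih}\sigma_h>0.
\end{equation}

Suppose that some $i\leq\nu$ shares a block with an index $j>i$, and take the largest such $i$. The maximality of $\Lambda$ gives $i<\nu$. The maximality of $i$ shows that $\Pi$ cuts $\{i+1,\dots,N\}$ into the pieces $\{i+1\},\dots,\{\nu\},\Lambda$. There are at least two pieces, so one of them lies in a block $\beta$ that contains neither $i$ nor $j$. For this block, \eqref{eq:equal} reads
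\begin{equation*}
0=\sum_{h\in\beta,\ h>i}\sigma_hb_h\big(r_{\min(j,h)}-r_i\big).
\end{equation*}
If the piece has one element, the sum consists of one nonzero term. If the piece is $\Lambda$, then $j\leq\nu$, and the sum equals $(r_j-r_i)\sum_{h\in\Lambda}\sigma_hb_h$, which is nonzero by \eqref{eq:nonzero}. Both cases are impossible.

The blocks are therefore $\{1\},\dots,\{\nu\},\Lambda$. Since $|\Pi|<N$, the block $\Lambda$ has at least two elements. None of its links is then driven, so the joints $\nu+1,\dots,N$ are unactuated.\hfill$\blacksquare$

\end{document}
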